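# Reversals in the ranking of MCMC strategies by an entropy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chauveau and Vandekerkhove proposed to choose between Metropolis-Hastings (MH) strategies by comparing, iteration by iteration, their Kullback divergences to the target. We ask at which iterations this comparison can be reversed, and we answer under their conditions for geometric convergence. Two strategies can take turns in leading by a fixed factor at times $n_1<n_2<\cdots$ if and only if $\sum 1/(n_{j+1}-n_j)<\infty$. If no margin is required, the lead between two independence samplers can change exactly at these times if and only if $\sum 1/n_j<\infty$. For general MH strategies every sequence of rankings occurs, even among strategies with the same spectrum and the same total variation distance to the target at all times. The constructions work for an arbitrary target.

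## 1 Introduction

Let $f$ be a positive probability density on a Borel set $\Omega\subseteq\mathbb R^s$. When $f$ cannot be simulated directly, a Markov Chain Monte Carlo (MCMC) method runs a chain whose density $p^n$ at time $n$ approaches $f$. In the Metropolis-Hastings (MH) algorithm (Hastings [8]), the chain is specified by a proposal density $q(y|x)$ on $\Omega$, and moves from $x$ as follows:

1. draw $y$ from $q(\cdot|x)$;
2. go to $y$ with probability $\min\{1,\,f(y)q(x|y)/(f(x)q(y|x))\}$, and otherwise stay at $x$.

We call a choice of $q$ a *strategy*. It is an *Independence Sampler* (IS) if $q(y|x)=q(y)$.

The convergence of a single IS is well understood. Mengersen and Tweedie [12] showed that it is geometric exactly when $q\ge af$ for some $a>0$. Liu [10] found the eigenvalues in the finite case, and Smith and Tierney [15] computed the $n$-step kernel. Exact rates were obtained by Wang [18] in total variation, and by Brown and Jones [3] in Wasserstein distances.

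To compare two strategies started from the same density $p^0$, Chauveau and Vandekerkhove [4] use the sign of

$$D(n)=K_1(n)-K_2(n),\qquad K_i(n)=\int p_i^n\log\frac{p_i^n}{f}. \tag{1}$$

They show how to estimate it from parallel chains (see also [5]), and observe in their simulations that the better strategy is apparent after a few iterations. One cannot expect an early lead always to last. But the curves $K_i$ are far from arbitrary, and this suggests the question studied here: *which sequences of verdicts can the criterion (1) deliver?*

Crossings of entropy curves have been studied in physics as the Markovian Mpemba effect (Lu and Raz [11]), where one dynamics is run from two initial laws. Recently, Taye [16] bounded the time of a first crossing for finite reversible chains, and Salazar [14] gave a sufficient condition for repeated crossings. Chains with a prescribed mode of convergence were built by Bradley [2] for mixing coefficients, and by Teyssier [17] for cutoff profiles. To our knowledge, the possible sets of crossing times have not been determined.

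We work under the hypotheses of Proposition 1 in [4], namely $q(y|x)\ge af(y)$ and $p^0/f$ bounded. The answer has three parts.

1. Up to an arbitrarily small uniform error, the sequences $\log(K_1(n)/K_2(n))$ are exactly those with summable second differences. It follows that leads by a fixed factor can alternate at times $n_j$ if and only if $\sum 1/(n_{j+1}-n_j)<\infty$. There are thus $o(\sqrt n)$ such reversals in $n$ iterations.
2. For two IS, the sign of $D$ can change exactly at the times $n_j$ if and only if $\sum 1/n_j<\infty$. The same condition describes the possible sequences of winners among any number of IS. It does not suffice for the full ranking of four IS.
3. For general MH strategies, there is no restriction on the signs.

The condition in the second part is that of Müntz's theorem. For the $\chi^2$ divergence, its necessity would follow for every reversible chain from the spectral theorem and the classical proof of Müntz's theorem (Rudin [13], Chapter 15), whose use of Blaschke products we borrow. The third part shows that this reasoning fails for entropy, so that the second depends on the structure of the IS.

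Section 2 builds independence samplers with an explicit divergence. Section 3 treats the ratio $K_1/K_2$, and Section 4 the sign of $D$. Examples are given in Section 5, and a matrix construction is deferred to the Appendix.

## 2 Kullback divergence of the successive densities

The target $f$ and a number $a\in(0,1)$ are arbitrary and fixed throughout. We set $\rho=1-a$, and write $\mathbb P$ and $\mathbb E$ for probability and expectation under $f$.

**Assumption A:** *The strategies have a common initial density $p^0$ with $\kappa=\|p^0/f-1\|_\infty<\infty$, and each proposal satisfies $q(y|x)\ge af(y)$ for all $x,y$.*

Let $P$ be the kernel of a strategy and put $v_n=p^n/f-1$. By reversibility, $P$ is a self-adjoint contraction of $L^2(f)$ and $v_n=P^nv_0$. The divergence is

$$K(n)=\mathbb E[\Phi(v_n)],\qquad \Phi(v)=(1+v)\log(1+v)-v=\sum_{l\ge2}\frac{(-v)^l}{l(l-1)}, \tag{2}$$

the series being valid for $|v|\le1$. Under Assumption A, Holden [9] proved that

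$$\|v_n\|_\infty\le\kappa\rho^n. \tag{3}$$

For an IS, with $h=q/f$, the kernel reads

$$Pg(x)=g(x)+\int\min\{h(x),h(y)\}\,\bigl(g(y)-g(x)\bigr)f(y)\,dy. \tag{4}$$

We first show that the rejection probability of an IS can be prescribed.

**Lemma 1.** *Let $r:\Omega\to[0,\rho]$ be measurable, with $\mathbb P(r=0)\ge1/2$. There is an IS with $af\le q\le2f$ such that $P^ng=r^ng$ for all $n\ge1$ and all integrable $g$ with $\mathbb E[g\,|\,r]=0$.*

*Proof.* Let $F(\lambda)=\mathbb P(r\le\lambda)$ and

$$h(x)=\int_{r(x)}^1\frac{d\lambda}{F(\lambda)}.$$

Then $a\le h\le2$, and $\mathbb E[h]=1$ by Fubini's theorem. Take $q=hf$. We have

$$\min\{h(x),h(y)\}=\int_{r(x)}^1\mathbb I_{\{r(y)\le\lambda\}}\frac{d\lambda}{F(\lambda)}.$$

The integral of this function against $f(y)\,dy$ is $1-r(x)$, and its integral against $g(y)f(y)\,dy$ is zero. So (4) gives $Pg=rg$. Since $\mathbb E[rg\,|\,r]=0$, this can be iterated. $\square$

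Define, for $0\le t\le1$,

$$\Psi(t)=\frac{\Phi(t)+\Phi(-t)}2=\frac12\sum_{l\ge1}\frac{t^{2l}}{l(2l-1)}.$$

**Proposition 1.** *There is an initial density $p^0\le2f$ such that, for every positive measure $\nu$ on $(0,\rho]$ of mass at most $1/2$, some IS with $af\le q\le2f$ satisfies*

$$K(n)=\int\Psi(\lambda^n)\,\nu(d\lambda),\qquad n\ge1. \tag{5}$$

*Proof.* Let $W$ be the distribution function of the first coordinate under $f$. Then $V(x)=2W(x_1)-1$ is uniform on $[-1,1]$. Put $v_0=\max\{-1,\min\{1,2V\}\}$ and $p^0=(1+v_0)f$.

Complete $\nu$ to a probability by an atom at $0$. Let $Q$ be its quantile function, with $Q(0)=0$, and set $r=Q(|V|)$. Then $r=0$ where $|V|\le1/2$, and $\mathbb E[v_0\,|\,r]=0$ by symmetry. Lemma 1 gives $v_n=r^nv_0$. On $\{r>0\}$ the function $v_0$ equals the sign of $V$, which is symmetric and independent of $r$. Now (5) follows from (2). $\square$

## 3 Ratio of two divergences

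In this section the divergences are assumed positive for all $n$. As $P$ is self-adjoint, this only excludes strategies with $p^1=f$.

**Theorem 1.** *(i) For two MH strategies satisfying Assumption A, the sequence $\ell_n=\log(K_1(n)/K_2(n))$ satisfies*

$$\sum_{n\ge2}|\ell_{n+1}-2\ell_n+\ell_{n-1}|<\infty. \tag{6}$$

*(ii) Conversely, let $(\ell_n)_{n\ge1}$ be any real sequence satisfying (6), and let $\varepsilon>0$. There are two IS satisfying Assumption A such that $|\log(K_1(n)/K_2(n))-\ell_n|\le\varepsilon$ for all $n\ge1$.*

The choice of tangent lines in the proof of (ii) follows the method used by Abakumov and Doubtsov [1] to approximate a log-convex weight up to a constant factor. We use the same points of tangency for two functions, so that this factor nearly cancels in their ratio.

*Proof.* (i) For either strategy, let $\chi_n=\mathbb E[v_n^2]$. Self-adjointness gives $\chi_n=\mathbb E[v_{n-1}v_{n+1}]\le(\chi_{n-1}\chi_{n+1})^{1/2}$. The increments of $\log\chi_n$ are therefore nondecreasing. They are also nonpositive, so $\log\chi_n$ satisfies (6). By (2) and (3), $\log K(n)=\log(\chi_n/2)+O(\rho^n)$, and (i) follows.

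(ii) Let $0<\eta\le1/2$. Interpolate $(\ell_n)$ linearly, continue the first segment to $-\infty$, and convolve with a narrow smooth density. By (6), this gives a $C^2$ function $L$ with $\int|L''|<\infty$ and $|L(n)-\ell_n|\le\eta$ for all $n$. Choose $\psi$ on $[1,\infty)$ with

$$\psi''(y)=|L''(y)|/\eta+y^{-2}.$$

Both $L'$ and $\psi'$ are bounded. Write $T_tg$ for the affine function tangent to $g$ at $t$. For $t,x\ge1$ we have

$$\beta(t,x):=\psi(x)-T_t\psi(x)=\int_t^x(x-y)\psi''(y)\,dy,\qquad |L(x)-T_tL(x)|\le\eta\,\beta(t,x). \tag{7}$$

The function $\beta$ is continuous, vanishes on the diagonal, and increases as either variable moves away from the other. Since $\psi''\ge y^{-2}$, it tends to infinity when one variable does and the other is fixed. We can thus define $1=t_0<x_1<t_1<x_2<\cdots$ by

$$\beta(t_j,x_{j+1})=\beta(t_{j+1},x_{j+1})=1.$$

By continuity of $\beta$, these points tend to infinity.

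Put $\beta_j=\beta(t_j,\cdot)$. The function $\beta_j-\beta_{j+1}$ is affine, is at most $-1$ at $t_j$, and is at least $1$ at $t_{j+1}$. Hence, on $[t_k,t_{k+1}]$,

$$\min\{\beta_k,\beta_{k+1}\}\le1,\qquad \beta_j\ge k-j\ \ (j\le k),\qquad \beta_j\ge j-k-1\ \ (j>k).$$

Consider the sums

$$M_1(x)=\sum_{j\ge0}e^{T_{t_j}(\psi+L)(x)},\qquad M_2(x)=\sum_{j\ge0}e^{T_{t_j}\psi(x)}.$$

By (7) and these bounds, they converge on $[1,\infty)$ and satisfy

$$\left|e^{-L}\frac{M_1}{M_2}-1\right|\le\frac{\sum_je^{-\beta_j}(e^{\eta\beta_j}-1)}{\sum_je^{-\beta_j}}\le e\,\eta\sum_j\beta_je^{-\beta_j/2}\le C\eta,$$

where $C$ is an absolute constant.

Write $M_i(x)=\sum_jc_{ij}\lambda_{ij}^{2x}$. The slopes of the tangents are bounded, so the $\lambda_{ij}$ lie in a compact subset of $(0,\infty)$. Since $M_i(1)<\infty$, we get $\sum_jc_{ij}<\infty$. The ratio $M_1/M_2$ is unchanged if all the $\lambda_{ij}$, or all the $c_{ij}$, are multiplied by one positive constant. We may therefore assume $\lambda_{ij}\le\min\{\rho,\eta\}$ and $\sum_jc_{ij}\le1/2$.

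Apply Proposition 1 to $\nu_i=\sum_jc_{ij}\delta_{\lambda_{ij}}$. As $t^2\le2\Psi(t)\le t^2(1+t^2)$, we obtain $M_i(n)\le2K_i(n)\le(1+\eta^2)M_i(n)$. It remains to take $\eta$ small. $\square$

**Corollary 1.** *Let $\gamma>1$, and let $1\le n_1<n_2<\cdots$ be integers. There exist two MH strategies satisfying Assumption A, with $K_1(n_j)\ge\gamma K_2(n_j)$ for even $j$ and $K_2(n_j)\ge\gamma K_1(n_j)$ for odd $j$, if and only if*

$$\sum_j\frac1{n_{j+1}-n_j}<\infty. \tag{8}$$

*In that case both strategies can be taken to be IS, and $j=o(\sqrt{n_j})$.*

*Proof.* Suppose that the strategies exist, and let $\ell_n$ be their log-ratio. Between $n_j$ and $n_{j+1}$, some increment $\ell_{n+1}-\ell_n$ has sign $(-1)^{j+1}$ and modulus at least $2\log\gamma/(n_{j+1}-n_j)$. These increments alternate in sign, so the sum of their moduli is at most the sum in (6). This gives (8).

Conversely, put $\ell_{n_j}=2(-1)^j\log\gamma$, interpolate linearly, and keep $\ell_n$ constant before $n_1$. Then (8) implies (6), and Theorem 1(ii) applies with $\varepsilon=\log\gamma$.

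Finally, the Cauchy-Schwarz inequality gives $(j-i)^2\le n_j\sum_{l\ge i}(n_{l+1}-n_l)^{-1}$ for $j>i$. Let $j\to\infty$, then $i\to\infty$. $\square$

The exponent $1/2$ is optimal, since $n_j=\lfloor j^{\alpha}\rfloor$ satisfies (8) for every $\alpha>2$.

## 4 Sign of the entropy criterion

Theorem 1 shows that two IS can imitate the ratio of any two MH strategies with any given precision. The exact sign of $D$ does distinguish the two classes.

### 4.1 The Independence Sampler case

The comparison of $K(n)$ with $\chi_n/2$ is of no help here, since two strategies may have the same $\chi_n$. We instead continue the divergence itself to complex times, in the region

$$G=\{z\in\mathbb C:\ \operatorname{Re}z>0,\ \ 2\kappa|z|\rho^{\operatorname{Re}z}<\operatorname{Re}z\}.$$

Formula (9) below is a form of the result of Smith and Tierney [15], and we include its short derivation.

**Lemma 2.** *For an IS satisfying Assumption A, the sequence $(K(n))_{n\ge1}$ extends to a function holomorphic on a neighbourhood of $G\cup(0,\infty)$. This function is real on $(0,\infty)$ and bounded on $G$.*

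*Proof.* For $t\ge0$ let $m(t)=\mathbb P(h>t)$, and let $t^*\le\infty$ be the essential supremum of $h$. For $t<t^*$, let $E_t$ be the operator that replaces a function, on $\{h>t\}$, by its $f$-average over that set, and leaves it unchanged elsewhere. These sets are nested, so $E_tE_u=E_{\min\{t,u\}}$.

Insert $\min\{h(x),h(y)\}=\int_0^\infty\mathbb I_{\{h(x)>t\}}\mathbb I_{\{h(y)>t\}}\,dt$ in (4). Since $\int m=\mathbb E[h]=1$, we find

$$P=\int_0^{t^*}m(t)E_t\,dt.$$

The minimum of $n$ independent variables with density $m$ has density $n\lambda^{n-1}m$, where $\lambda(t)=\int_t^\infty m$. For $t<a$ we have $m(t)=1$ and $E_tv_0=0$. Hence $\lambda(a)=\rho$, and

$$v_z=\int_a^{t^*}z\,\lambda(t)^{z-1}m(t)\,E_tv_0\,dt \tag{9}$$

holds for $z=1,2,\ldots$

Take (9) as a definition for $\operatorname{Re}z>0$. As $|E_tv_0|\le\kappa$, the map $z\mapsto v_z$ is holomorphic with values in $L^\infty$, and

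$$\|v_z\|_\infty\le\kappa|z|\int_0^\rho\lambda^{\operatorname{Re}z-1}\,d\lambda=\frac{\kappa|z|\rho^{\operatorname{Re}z}}{\operatorname{Re}z}.$$

Thus $\|v_z\|_\infty<1/2$ on $G$. For real $z>0$, the function $v_z$ is real, and $E_tv_0\ge-1$ gives $v_z\ge-\rho^z>-1$. So, near each point of $G\cup(0,\infty)$, the values of $v_z$ stay in a compact subset of $\mathbb C\setminus(-\infty,-1]$. The function $K(z)=\mathbb E[\Phi(v_z)]$, defined with the principal logarithm, has the stated properties. $\square$

We recall the Blaschke condition (Garnett [6], Chapter II): the zeros $w$ of a bounded holomorphic function on $\{\operatorname{Re}w>0\}$, not identically zero, satisfy $\sum\operatorname{Re}w/(1+|w|^2)<\infty$.

**Lemma 3.** *For $R$ large enough, the set $\Sigma=\{|z|\ge R,\ |\arg z|\le\pi/4\}$ lies in $G$, and the following holds. For two IS satisfying Assumption A, either $D=K_1-K_2$ vanishes on $(0,\infty)$, or its distinct zeros in $\Sigma$ satisfy $\sum1/|z|<\infty$.*

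*Proof.* For $\operatorname{Re}w>0$ put $\zeta(w)=w+c\log(w+e)$, where $c\ge1$. With $u=|w+e|>e$, we have

$$\operatorname{Re}\zeta\ge c\log u\ge c,\qquad |\zeta|\le u+c(\log u+\pi/2)\le2cu.$$

Hence $2\kappa|\zeta|\rho^{\operatorname{Re}\zeta}/\operatorname{Re}\zeta\le4\kappa\,u^{1+c\log\rho}$. Fix $c$ so large that this is less than $1$ for all $u>e$. Then $\zeta$ maps the half-plane into $G$.

Let $z\in\Sigma$. The disc $|w-z|\le|z|/2$ lies in $\{\operatorname{Re}w\ge|z|/5\}$. If $R$ is large, then $|c\log(w+e)|<|z|/2$ on this disc. By Rouché's theorem, $z=\zeta(w)$ for some $w$ in the disc. In particular $z\in G$, and $\operatorname{Re}w/(1+|w|^2)\ge1/(20|z|)$.

Suppose that $D$ does not vanish identically on $(0,\infty)$. By analyticity, it does not vanish identically on $\zeta((0,\infty))=(c,\infty)$. The Blaschke condition for $D\circ\zeta$ now gives the result. $\square$

For the converse we need two more lemmas. For a sequence $\sigma=(\sigma_n)_{n\ge1}$ in $\{-1,0,1\}$, consider the condition

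$$\sum_{n:\ \sigma_n\sigma_{n+1}\le0}\frac1n<\infty. \tag{10}$$

**Lemma 4.** *If (10) holds, there is a finite signed measure $\mu$ on $(0,\rho]$ such that $\int\lambda^{2n}\mu(d\lambda)$ has sign $\sigma_n$ for all $n\ge1$.*

*Proof.* Start with the set $X=\{n:\sigma_n=0\}$. Whenever $n<n'$ are consecutive indices at which $\sigma$ is nonzero, add the point $n+1/2$ if needed, so that $X\cap(n,n')$ has odd cardinality exactly when $\sigma_n\ne\sigma_{n'}$. A point is added only if $\sigma_n\sigma_{n+1}\le0$. Hence $\sum_{x\in X}1/x<\infty$, and

$$B(z)=\pm\prod_{x\in X}\frac{x-z}{x+z+2}$$

converges on $\{\operatorname{Re}z>-1\}$. It is bounded by $1$ and real on the real axis. Its zeros are simple and form the set $X$. With the right choice of the leading sign, $B(n)$ has sign $\sigma_n$ for all $n$.

The $L^2$ norms of $B(z)/(z+2)$ on the vertical lines of this half-plane are bounded. By the Paley-Wiener theorem ([13], Theorem 19.2), there is $g\in L^2(0,\infty)$ with

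$$\frac{B(z)}{z+2}=\int_0^\infty e^{-(z+1)t}g(t)\,dt.$$

Let $\mu$ be the image of the finite measure $e^{-t}\operatorname{Re}g(t)\,dt$ under $t\mapsto\rho e^{-t/2}$. Its moment of order $2n$ is $\rho^{2n}B(n)/(n+2)$. $\square$

**Lemma 5.** *Let $\mu_1,\ldots,\mu_k$ be finite signed measures on $(0,\rho]$. There are $c>0$ and $k$ IS satisfying Assumption A such that*

$$K_i(n)-K_j(n)=c\int\lambda^{2n}\,(\mu_i-\mu_j)(d\lambda)\qquad\text{for all }i,j\text{ and }n\ge1.$$

*Proof.* We work in the Banach space of finite signed measures on $(0,\rho]$, with the total variation norm. Let $S_l\nu$ be the image of $\nu$ under $\lambda\mapsto\lambda^l$, and put $S=\sum_{l\ge1}S_l/(l(2l-1))$. Then

$$\int\Psi(\lambda^n)\,\nu(d\lambda)=\frac12\int\lambda^{2n}\,(S\nu)(d\lambda).$$

Since $S_1=I$ and $\|S_l\|\le1$, we have $\|S-I\|\le2\log2-1<1$. So $S$ is invertible.

Let $\nu_0$ be the sum of Lebesgue measure on $(0,\rho]$ and of the measures $|S^{-1}\mu_j|$. The measures $\nu_i=2c(S^{-1}\mu_i+\nu_0)$ are positive, and have mass at most $1/2$ for small $c$. Apply Proposition 1 to each of them. $\square$

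**Theorem 2.** *Let $\sigma$ be a sequence in $\{-1,0,1\}$. There exist two IS satisfying Assumption A with $\operatorname{sign}D(n)=\sigma_n$ for all $n\ge1$ if and only if $\sigma$ is identically zero or satisfies (10).*

*Proof.* Suppose that two such IS exist and that $\sigma$ is not identically zero. If $\sigma_n\sigma_{n+1}\le0$, the extension of $D$ given by Lemma 2 has a zero in $[n,n+1]$. Each zero lies in at most two of these intervals, so Lemma 3 gives (10).

Conversely, if (10) holds, apply Lemma 5 with $\mu_1$ given by Lemma 4 and $\mu_2=0$. The zero sequence is obtained from two equal strategies. $\square$

The procedure of [4] selects the best among $k$ candidates. Its possible outcomes are described in the same way.

**Corollary 2.** *Let $(b_n)_{n\ge1}$ be a sequence in $\{1,\ldots,k\}$. There exist $k$ IS satisfying Assumption A such that $b_n$ is the unique minimizer of $i\mapsto K_i(n)$ for every $n$ if and only if $\sum_{n:\,b_n\ne b_{n+1}}1/n<\infty$.*

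*Proof.* A change of winner is a strict change of sign for one of the finitely many differences $K_i-K_j$. So the condition is necessary by Theorem 2. Conversely, Lemma 4 gives measures $\mu_i$ whose moment of order $2n$ is negative if $b_n=i$ and positive otherwise. Apply Lemma 5. $\square$

### 4.2 The full ranking of four Independence Samplers

One might expect Corollary 2 to hold for the whole ranking, but a further obstruction appears. Kontsevich observed (see Ghys [7]) that four real polynomials cannot pass, at a single point, from the first to the second of the orders

$$F_1<F_2<F_3<F_4,\qquad\qquad F_2<F_4<F_1<F_3. \tag{11}$$

We need a version of this fact which can be applied at every scale.

**Lemma 6.** *There is an odd integer $\Lambda\ge3$ with the following property. Let $F_1,\ldots,F_4$ be holomorphic on $\{1/\Lambda<|z|<\Lambda\}$ and real at $\pm1$. If one of the orders (11) holds at $-1$ and the other at $1$, then two of the functions agree at some point of the annulus.*

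*Proof.* Otherwise there is a counterexample for every odd $\Lambda$. Replacing $z$ by $-z$ if necessary, we may assume that the first order holds at $-1$. The functions

$$R_3=\frac{F_3-F_1}{F_2-F_1},\qquad R_4=\frac{F_4-F_1}{F_2-F_1}$$

are holomorphic and omit the values $0$ and $1$. They satisfy

$$1<R_3(-1)<R_4(-1),\qquad R_3(1)<0<R_4(1)<1.$$

By Montel's theorem, along a subsequence $\Lambda\to\infty$, both converge locally uniformly on $\mathbb C\setminus\{0\}$ in the spherical metric. By Hurwitz's theorem, a nonconstant limit would omit $0$, $1$ and $\infty$. Its composition with the exponential would then contradict Picard's theorem. So both limits are constants.

The inequalities at $-1$ and $1$ force $R_3\to\infty$ and $R_4\to1$. This contradicts $1<R_3(-1)<R_4(-1)$. $\square$

**Proposition 2.** *Let $0=n_0<n_1<\cdots$ be integers with nondecreasing gaps $g_j=n_j-n_{j-1}$. Suppose that the divergences of four IS satisfying Assumption A are ordered alternately in the two ways (11) on the successive blocks $\{n_{j-1}+1,\ldots,n_j\}$. Then*

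$$\sum_j\frac{\log g_j}{n_j}<\infty.$$

*Proof.* Let $c_j=n_j+1/2$. Take an integer $i\ge0$ with $\Lambda^{2i+2}\le g_j$, and put $t=\Lambda^{2i+1}/2$. Then $c_j-t$ and $c_j+t$ are integers belonging to the two blocks adjacent to $c_j$. The annulus $t/\Lambda<|z-c_j|<\Lambda t$ lies in the disc $|z-c_j|<g_j/2$. As $g_j\le n_j$, this disc lies in $\Sigma\cap\{|z|\le2n_j\}$ for large $j$. By Lemma 6, the annulus contains a zero of one of the six differences of the divergences.

These annuli are disjoint as $i$ and $j$ vary, and none of the six differences vanishes identically on $(0,\infty)$. Lemma 3 therefore gives

$$\sum_j\frac1{n_j}\left\lfloor\frac{\log g_j}{2\log\Lambda}\right\rfloor<\infty.$$

Since $\sum1/n_j<\infty$ by Theorem 2, the result follows. $\square$

Take $g_j=\lceil\log j\,(\log\log j)^2\rceil$ for large $j$, so that $n_j\sim j\log j\,(\log\log j)^2$. Then $\sum1/n_j$ converges, while $\sum(\log g_j)/n_j$ diverges. Each of the six pairwise comparisons can thus be realized by two IS, but no four IS realize them together.

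### 4.3 The general MH case

We now show that general strategies obey no condition like (10). The chain will carry a perturbation to a small region of $\Omega$, where it arrives at time $m$ and is then absent up to time $2m$. Reversing its sign in that region changes the entropy, but not $|p^n-f|$. With one such region for each $m$, the values $K(n)$ can be adjusted one after the other. The delay is provided by the next lemma, proved in the Appendix.

**Lemma 7.** *For $m\ge1$, let $I_m=\{0,1,\ldots,2m,*\}$, and put $\delta(i)=\min\{i,m\}$ and $\delta(*)=m$. There is a real symmetric positive semidefinite matrix $J_m$, indexed by $I_m$, such that:*

*(i) $\sum_j|J_m(i,j)|\le1$ for all $i$, and $J_m(i,j)=0$ if $|\delta(i)-\delta(j)|>1$;*

*(ii) $J_m^n(*,0)=0$ for $0\le n\le2m$ with $n\ne m$, and $J_m^m(*,0)\ge2^{-10m}$.*

**Theorem 3.** *There exist $\theta>0$ depending only on $a$, an initial density $p^0\le2f$, and a sequence $(\bar K(n))_{n\ge1}$ with the following property. For every real sequence $(d_n)$ with $|d_n|\le\theta^n$, there is an MH strategy satisfying Assumption A such that*

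$$K(n)=\bar K(n)+d_n\qquad\text{for all }n\ge1.$$

*The kernels of these strategies are positive semidefinite and unitarily equivalent operators on $L^2(f)$, and the functions $|p^n-f|$ do not depend on $(d_n)$.*

*Proof.* Set $\epsilon=\rho/4$ and $\tau=2^{-68}$.

*The cells.* Partition $\Omega$ into cells $C_i$, indexed by the disjoint union of the sets $I_m$, with

$$\pi_i=\mathbb P(C_i)=c_0\,2^{-m}\tau^{2\delta(i)},\qquad i\in I_m.$$

This is possible because $\mathbb P$ has no atoms. As $\sum_m(2m+2)2^{-m}=6$, the normalizing constant satisfies $c_0\ge1/6$.

Let $Y$ be a random variable equal to $1$ with probability $1/3$, and to $-1/2$ otherwise. Fix a function $\xi$ on $\Omega$ whose conditional law on each cell is that of $Y$. Given parameters $t_m\in[-1,1]$, modify $\xi$ on the cell indexed by $*\in I_m$, by reversing its sign on a proportion $(1-t_m)/2$ of each of its two level sets. Whatever the parameters, $|\xi|$ is unchanged, and $\xi$ has mean $0$ and second moment $1/2$ on every cell.

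*The proposal.* For $i,j\in I_m$ put $T(i,j)=\epsilon\,\tau^{1+\delta(j)-\delta(i)}J_m(i,j)$, and let $T$ vanish between different sets $I_m$. Then $\pi_iT(i,j)$ is symmetric, $\sum_j|T(i,j)|\le\epsilon$ by Lemma 7(i), and

$$T^n(i,j)=\epsilon^n\tau^{n+\delta(j)-\delta(i)}J_m^n(i,j). \tag{12}$$

Let $N(i,j)=2|T(i,j)|$ for $j\ne i$, and $N(i,i)=\rho-\sum_{j\ne i}N(i,j)$. Note that $N(i,i)\ge\rho/2\ge2|T(i,i)|$. For $x\in C_i$ and $y\in C_j$, define

$$q(y|x)=f(y)\left[a+\frac{N(i,j)+2T(i,j)\xi(x)\xi(y)}{\pi_j}\right].$$

This is a probability density in $y$, and $q(y|x)\ge af(y)$. Moreover $f(x)q(y|x)$ is symmetric, so every proposal is accepted.

The kernel $P$ acts as $a\mathbb E+N$ on functions constant on each cell. It maps $\sum_i\beta_i\xi\,\mathbb I_{C_i}$ to $\sum_i(T\beta)_i\xi\,\mathbb I_{C_i}$. It vanishes on the orthogonal complement of these two orthogonal subspaces. Its unitary equivalence class therefore does not depend on $(t_m)$. It is positive semidefinite, because $N/\rho$ is a reversible stochastic matrix with diagonal at least $1/2$, and each block of $T$ is similar to $\epsilon\tau J_m$.

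*The divergence.* Let $v_0=\xi$ on the cells indexed by $0\in I_m$, $m\ge1$, and $v_0=0$ elsewhere. Then $p^0=(1+v_0)f$ does not depend on $(t_m)$. For $i\in I_m$ we have $v_n=T^n(i,0)\,\xi$ on $C_i$, so $|v_n|$ does not depend on $(t_m)$ either.

Let $\bar K(n)$ be the divergence when all the $t_m$ are zero. By (2) and (12),

$$K(n)=\bar K(n)+\sum_{m\ge1}t_m\,g_{n,m},\qquad g_{n,m}=c_02^{-m}\tau^{2m}\,\varphi\bigl(\epsilon^n\tau^{n-m}J_m^n(*,0)\bigr), \tag{13}$$

where, for $|\beta|\le1$,

$$\varphi(\beta)=\tfrac12\,\mathrm E\bigl[\Phi(\beta Y)-\Phi(-\beta Y)\bigr]=-\sum_{l\ge3,\ l\text{ odd}}\frac{\mathrm E[Y^l]\,\beta^l}{l(l-1)}.$$

The moments in this sum lie in $[1/4,1/3]$. Hence $|\beta|^3/24\le|\varphi(\beta)|\le|\beta|^3/6$.

By Lemma 7(ii), $g_{n,m}=0$ unless $m=n$ or $m<n/2$, and

$$|g_{n,n}|\ge\gamma_n:=\frac{c_0}{24}\,2^{-31n}\epsilon^{3n}\tau^{2n}.$$

Since $|J_m^n(*,0)|\le1$, the other terms satisfy

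$$\sum_{m<n/2}|g_{n,m}|\le\frac{c_0}6\,\epsilon^{3n}\sum_{m<n/2}2^{-m}\tau^{3n-m}\le\frac{c_0}6\,\epsilon^{3n}\tau^{5n/2}=4\cdot8^{-n}\gamma_n\le\frac{\gamma_n}2.$$

Take $\theta=2^{-182}\rho^3$, so that $\theta^n\le\gamma_n/2$. Given $(d_n)$, define recursively

$$t_n=\frac1{g_{n,n}}\Bigl(d_n-\sum_{m<n/2}t_m\,g_{n,m}\Bigr).$$

By induction $|t_n|\le1$, and (13) gives $K(n)=\bar K(n)+d_n$. $\square$

In particular, every sequence of rankings of $k$ strategies occurs, ties included. For each strategy, take $d_n$ equal to $\theta^n/k$ times its prescribed rank at time $n$. We have not tried to optimize $\theta$.

## 5 Examples

### 5.1 Cubes, squares and primes

These three sequences separate the three regimes.

- Two IS can lead alternately, by any given factor, at the times $j^3$ (Corollary 1).
- The lead between two IS can change exactly at the times $j^2$ (Theorem 2). But for no pair of MH strategies satisfying Assumption A can each of these successive leads reach a fixed factor $\gamma>1$. The times at which they did so would have gaps $O(j)$, contrary to (8).
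- The lead between two IS satisfying Assumption A cannot change at every prime (Theorem 2). Between two general MH strategies it can change exactly at the primes (Theorem 3).

### 5.2 A gaussian target

The samplers of Theorem 2 can be chosen regular. Let $f$ be the standard gaussian density on $\mathbb R^s$, so that the function $V$ of Proposition 1 is Lipschitz. The measures $\nu_i$ of Lemma 5 dominate a positive multiple of Lebesgue measure on $(0,\rho]$, so the associated quantile functions are Lipschitz. Then $v_0$, $r$ and $h$ are bounded and Lipschitz. Hence $p^0$, the proposals and all the densities $p^n=(1+r^nv_0)f$ are Lipschitz and at most $2f$. These are the smoothness and tail properties of $p^n$ used for entropy estimation in [4].

### 5.3 An unbounded initial ratio

The bound on $p^0/f$ cannot be replaced by finiteness of the initial divergence, in either Corollary 1 or Theorem 2. Let $(b_m)$ be any sequence in $\{1,2\}$, and let $0<\eta\le\rho$ be small. For $m\ge1$, choose disjoint sets $B_m$ and $B'_m$ of probabilities $\eta^{3m/2}$ and $\eta^{m/2}$. Put $v_0=\eta^{-m}$ on $B_m$, $v_0=-1$ on $B'_m$, and $v_0=0$ elsewhere.

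For strategy $i$, apply Lemma 1 with $r=\eta$ on the sets $B_m\cup B'_m$ such that $b_m\ne i$, and $r=0$ elsewhere. For $n\ge1$,

$$K_i(n)=\sum_{m:\ b_m\ne i}k_{n,m},\qquad k_{n,m}=\eta^{3m/2}\Phi(\eta^{n-m})+\eta^{m/2}\Phi(-\eta^n).$$

We have $0\le\Phi(v)\le v^2$ for $v\ge-1$, and $\Phi(v)\le Cv^{5/4}$ for $v\ge1$. So the initial divergence is finite and, uniformly in $n$,

$$k_{n,n}\ge\Phi(1)\,\eta^{3n/2},\qquad\sum_{m\ne n}k_{n,m}=O(\eta^{1/4})\,\eta^{3n/2}.$$

For $\eta$ small enough, strategy $b_n$ therefore leads at every time $n$ by any prescribed factor.

## 6 Conclusion

Under Assumption A, we have determined when the entropy comparison of two strategies can be reversed. Reversals by a fixed factor are governed by (8), for independence samplers and general MH strategies alike. Reversals without a margin are governed by (10) for independence samplers, and are unrestricted in general.

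These results concern the exact criterion, and the differences in our constructions may be far too small to be seen by simulation. They do not conflict with the experiments in [4]. They show that Assumption A limits how often a clear lead can be overturned, although it never makes an observed lead final.

We have not characterized the full rankings of three or more independence samplers, and Proposition 2 shows that a new condition is needed from four on. We also do not know which sequences of signs occur for random walk proposals.

## 7 Appendix

We prove Lemma 7. Let $(e_i)$ be the canonical basis of $\mathbb R^{I_m}$. Let $\Gamma$ be the matrix which is tridiagonal on $\{0,\ldots,2m\}$, with diagonal entries $2$ and adjacent entries $1$, and whose row and column $*$ are zero. It is positive semidefinite, with row sums at most $4$.

Define polynomials by $U_0=1$, $U_1=x-2$ and $U_{j+1}=(x-2)U_j-U_{j-1}$. Then $U_j(\Gamma)e_0=e_j$ for $0\le j\le2m$. Let $\omega_j$ be the coefficient of $x^m$ in $U_j$, and put $\omega_*=0$. By linearity, $\langle\omega,U(\Gamma)e_0\rangle$ is the coefficient of $x^m$ in $U$, for every polynomial $U$ of degree at most $2m$. In particular,

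$$\langle\omega,\Gamma^ne_0\rangle=\mathbb I_{\{n=m\}},\qquad0\le n\le2m. \tag{14}$$

From the generating function $\sum_jU_jt^j=((1+t)^2-xt)^{-1}$ we get $\omega_j=0$ for $j<m$, and

$$\omega_j=(-1)^{j-m}\binom{j+m+1}{2m+1},\qquad m\le j\le2m.$$

For $m<j\le2m$ we have $|\omega_j/\omega_{j-1}|=(j+m+1)/(j-m)\ge3$. Hence $\|\omega\|_1\le\frac32|\omega_{2m}|$, which gives

$$\|\omega\|_1\le\tfrac32\|\omega\|_2,\qquad\|\omega\|_2\le\tfrac32\binom{3m+1}{m}\le16^m.$$

Put $w=e_*-\omega/\|\omega\|_2$ and $H=I-ww^{\top}$. Since $\|w\|_2^2=2$, the matrix $H$ is an orthogonal reflection. It satisfies $He_0=e_0$ and $He_*=\omega/\|\omega\|_2$. Its absolute row sums are at most $1+\|w\|_\infty\|w\|_1\le4$. As $w$ is supported on $\{\delta=m\}$, we have $H(i,j)=0$ unless $\delta(i)=\delta(j)$.

The matrix $J_m=H\Gamma H/64$ is therefore symmetric and positive semidefinite, and satisfies (i). Finally,

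$$J_m^n(*,0)=64^{-n}\,\frac{\langle\omega,\Gamma^ne_0\rangle}{\|\omega\|_2},$$

and (ii) follows from (14). $\square$
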